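# A SHARP CONDITION ON THE BARRIER PARAMETER UPDATE IN MEHROTRA'S ALGORITHM WITH ARBITRARY STRICTLY FEASIBLE STARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrotra's predictor-corrector algorithm for linear optimization obtains its barrier parameter by multiplying the average complementarity product by $(1-\alpha_{\rm a})^3$, where $\alpha_{\rm a}$ is the predictor step size. We study the feasible algorithm, with a common primal and dual step size, when this factor is $\varphi(1-\alpha_{\rm a})$. For $\varphi(t)=t^\nu$ with $\nu>1$, we construct problems with $n$ variables and strictly feasible starting points from which halving the duality gap takes $2^{\Omega(n)}$ iterations, *however the step sizes are chosen*. These points have some exponentially small complementarity products. For $0<\nu\le1$, an explicit step size gives polynomial complexity from every strictly feasible point. More generally, for a monotone $\varphi$ satisfying two mild regularity conditions, such step sizes exist if and only if $t/\varphi(t)$ grows at most like a power of $\log(1/t)$ as $t\to0$.

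MSC(2020): 90C05, 90C51, 90C60.

Keywords: Linear optimization, interior-point methods, Mehrotra's algorithm, barrier parameter, iteration complexity.

## 1. Introduction

Most interior-point codes for linear optimization are built on the predictor-corrector algorithm of Mehrotra [4], but its heuristic update of the barrier parameter has resisted analysis. Salahi, Peng and Terlaky [7] observed numerically that this update can force very small steps when the iterates must stay in a neighborhood of the central path. They restored polynomial complexity by a safeguard, and related remedies appear in [8, 9]. Salahi [6] instead replaced the heuristic by the root of a proximity equation, and obtained an $O(n^2L)$ iteration bound with no safeguard. Here $L$ is the logarithm of the required reduction of the duality gap.

These results do not tell us whether the heuristic has to be changed, since a better step size rule might have been enough. In this paper we settle this question for arbitrary strictly feasible starting points and a common primal and dual step size. There are starting points from which *no* sequence of step sizes makes Mehrotra's algorithm polynomial. The same holds if the cube in his update is replaced by any power greater than one (Corollary 3.6). With the first power, an explicit step size gives a polynomial algorithm that needs neither a safeguard nor a neighborhood (Corollary 2.6). In fact, we determine exactly which regular updating rules admit polynomial step sizes (Theorem 3.7).

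The closest earlier result is due to Cartis [2], who showed that a related primal-dual corrector method can fail to converge for all step sizes. Her corrector is computed from the ordinary path-following direction, so the method is not Mehrotra's. The exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [1] applies to all methods that stay in a wide neighborhood, but it requires an exponentially large $L$. Our lower bound already holds for halving the gap.

We first fix the notation. The primal and dual problems are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. Products and quotients of vectors are componentwise, and $e$ is the vector of ones. We write $w=xs$, and denote the arithmetic and geometric means of $w$ by $\mu_g$ and $\mu_h$. At a strictly feasible point, the system

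$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r\tag{1.1}$$

has a unique solution for each $r$. Since $\Delta x^T\Delta s=0$, it satisfies

$$\sum_i w_i\left[(\Delta x_i/x_i)^2+(\Delta s_i/s_i)^2\right]=\sum_i r_i^2/w_i.\tag{1.2}$$

The *predictor* $(\Delta^{\rm a}x,\Delta^{\rm a}y,\Delta^{\rm a}s)$ solves (1.1) with $r=-w$. Let $\alpha_{\rm a}$ be the largest step size in $[0,1]$ along it that keeps $x,s\ge0$, and put $h=\Delta^{\rm a}x\,\Delta^{\rm a}s$. The algorithm moves along the *corrected direction* $(\Delta x,\Delta y,\Delta s)$, which solves (1.1) with

$$r=\mu e-w-h,\qquad \mu=\sigma\mu_g.\tag{1.3}$$

Mehrotra's choice is $\sigma=(1-\alpha_{\rm a})^3$. As $e^Th=0$, a step of size $\alpha$ gives

$$\mu_g(\alpha)=(1-\alpha(1-\sigma))\mu_g.\tag{1.4}$$

## 2. Choices of the barrier parameter with polynomial complexity

We consider updates of the form $\sigma=\varphi(1-\alpha_{\rm a})$.

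**Definition 2.1.** A nondecreasing function $\varphi:[0,1]\to[0,1]$ is a *regular rule* if, for some positive integer $K$,

$$0<\varphi(t)\le K\varphi(t/2),\qquad 1-t\le K(1-\varphi(t))\qquad(0<t\le1).\tag{2.1}$$

The second inequality only excludes rules that aim at too small a reduction of the gap. The powers $t^\nu$ with $\nu>0$ and the constants in $(0,1)$ are regular, and so are minima and maxima of two regular rules.

**Algorithm 1**

> **Input:** a regular rule $\varphi$; an accuracy $\epsilon>0$; a strictly feasible $(x^0,y^0,s^0)$.
>
> **While** $x^Ts\ge\epsilon$
>
> *Predictor step.* Solve (1.1) with $r=-w$, and compute $\alpha_{\rm a}$ and $h$.
>
> *Corrector step.* Solve (1.1), (1.3) with $\sigma=\varphi(1-\alpha_{\rm a})$. Choose any $\alpha>0$ for which $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ is strictly feasible, and move to that point.
>
> **End**

Put $L=\max\{1,\log((x^0)^Ts^0/\epsilon)\}$. The decisive condition is that, for some $\beta\ge0$ and some constant $K$,

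$$t\le K\varphi(t)\left(1+\log\frac1t\right)^{\beta}\qquad(0<t\le1).\tag{2.2}$$

We may take the same $K$ as in (2.1). To prove that (2.2) is sufficient, we use the Tanabe–Todd–Ye potential function [3, 10] in the form

$$f=\vartheta\log\frac{x^Ts}{\epsilon}+n\log\frac{\mu_g}{\mu_h},\qquad \vartheta=4Kn^{3/2}.$$

At a given iterate let $t=1-\alpha_{\rm a}$, $u=\Delta x/x$ and $v=\Delta s/s$, and define $u^{\rm a},v^{\rm a}$ in the same way from the predictor. Set

$$H=\sum_i\frac1{w_i},\qquad V=\mu H,\qquad U=\|(u^{\rm a},v^{\rm a})\|_2,\qquad W=\|(u,v)\|_2,$$

$$D=(n+\vartheta)(1-\sigma)+e^T(u+v).$$

Since $u^{\rm a}+v^{\rm a}=-e$, we have $U^2\ge n/2$. From (1.4) and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get

$$f(\alpha)\le f-\alpha D+\alpha^2W^2\qquad\text{if }\alpha W\le1/2.\tag{2.3}$$

The first lemma explains why the first power of $t$ is critical.

**Lemma 2.2.** *At every strictly feasible point, $\|h\|_1\le8tn\mu_g$.*

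*Proof.* By (1.2), $\|h\|_1\le n\mu_g/2$, which suffices if $\alpha_{\rm a}<1/2$. Let $\alpha_{\rm a}\ge1/2$. If $h_i<0$, then $\{u_i^{\rm a},v_i^{\rm a}\}=\{z,-1-z\}$ with $z>0$ and $1+z\le1/\alpha_{\rm a}$. Hence $|h_i|=w_iz(1+z)\le4tw_i$. Since $e^Th=0$, the negative entries account for half of $\|h\|_1$. □

**Lemma 2.3.** *For every regular rule, $D\ge V+U^2/4$.*

*Proof.* We have $-h_i/w_i=((u_i^{\rm a})^2+(v_i^{\rm a})^2-1)/2$. Thus (1.3) and (2.1) give

$$D\ge\vartheta(1-\sigma)+V+\frac{U^2}2-\frac{3n}2,\qquad 1-\sigma\ge\frac{\alpha_{\rm a}}K.$$

If $U^2\ge6n$, the claim follows. Otherwise $\alpha_{\rm a}\ge\min\{1,1/U\}\ge1/\sqrt{6n}$, and then $\vartheta(1-\sigma)\ge3n/2$. □

In particular $W>0$, because $W=0$ would give $\sigma=1$ by (1.4), and then $D=0$.

**Lemma 2.4.** *We have $W\le U+V+2U\sqrt{nt\mu_gH}$.*

*Proof.* The difference of the two directions solves (1.1) with $r=\mu e-h$. By (1.2) and $1/w_i\le H$,

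$$W\le U+\sqrt H\,\big\|(\mu e-h)/\sqrt w\big\|_2\le U+V+\Big(H\sum_ih_i^2/w_i\Big)^{1/2}.$$

Now use $|h_i|/w_i\le U^2/2$ and Lemma 2.2. □

**Theorem 2.5.** *Let $\varphi$ be regular and satisfy (2.2). Let Algorithm 1 use the step size $\alpha=\min\{1,D/W\}/(2W)$, or any admissible step size giving a value of $f$ that is no larger. Then, from every strictly feasible point, it stops after $O(nB^{\beta+1})$ iterations, where*

$$B=\vartheta L+n\log(\mu_g^0/\mu_h^0)+\log n+2.$$

*Proof.* By (2.3), every iteration decreases $f$ by at least $\frac14\min\{1,D/W\}^2$. Let $f^0$ be the initial value of $f$. While the algorithm runs,

$$0\le\sum_i\Big(\frac{w_i}{\mu_g}-1-\log\frac{w_i}{\mu_g}\Big)=n\log\frac{\mu_g}{\mu_h}\le f\le f^0.$$

All terms of the sum are nonnegative. Hence $\log(\mu_g/w_i)\le f^0+1$, and so $1+\log(\mu_gH)\le B$.

If $t\mu_gH>1$, then $1+\log(1/t)\le B$, and (2.2) gives $t\mu_gH\le KB^\beta V$. Thus $t\mu_gH\le1+KB^\beta V$ in all cases. Lemmas 2.3 and 2.4 now yield

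$$W=O\big(\sqrt{nB^\beta}\big)(V+U^2)=O\big(\sqrt{nB^\beta}\big)D.$$

Each iteration therefore decreases $f$ by $\Omega(1/(nB^\beta))$. Since $f^0\le B$, the bound follows. □

**Corollary 2.6.** *For $\varphi(t)=t^\nu$ with $0<\nu\le1$, these step sizes give the iteration bound*

$$O\big(n^{5/2}L+n^2\log(\mu_g^0/\mu_h^0)\big).$$

*For $\varphi(t)=\min\{t,1/2\}$, with $\vartheta$ replaced by $3n$, they give $O\big(n^2L+n^2\log(\mu_g^0/\mu_h^0)\big)$.*

*Proof.* In both cases (2.2) holds with $\beta=0$. In the second case $\vartheta(1-\sigma)\ge3n/2$ always holds, so Lemma 2.3 remains valid. □

## 3. A lower bound for all step sizes

We now show that (2.2) is necessary. Our example contains a chain of $k$ complementary pairs, derived from the matrix that Murty [5] used for pivoting methods. As the input of the chain traverses a short interval, its solution turns $2^k-1$ corners, which a step cannot jump over. We drive the input in such a way that the corrected direction moves through the corners, while the predictor merely shrinks the whole chain. Then $\alpha_{\rm a}$ stays close to one, and $\mu$ stays too small to round the corners off. Shifted copies of the chain prevent the algorithm from destroying the corners by steps that go almost to the boundary.

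Fix a regular rule $\varphi$, and define the constants

$$C=10^7K,\qquad J=\lceil40\exp(3KC)\rceil.$$

For a large integer $k$, put

$$N=2^k,\qquad\delta=N^{-8},\qquad\ell=\delta/N,\qquad\rho=2\ell/J,\qquad\omega=\delta^{3/2}.$$

Assume that there is a number $t_0$ such that

$$0<t_0\le\delta^2,\qquad\varphi(t_0)\le\delta^2t_0.\tag{3.1}$$

Let $P\ge0$ be an integer, and let $G$ be the power of two for which

$$\omega\le\varphi(t_0)\,G\,\frac{J+P}{J(k+4)+P}<2\omega.\tag{3.2}$$

Then $1/G\le\delta^{1/2}t_0$. Asymptotic notation refers to $k\to\infty$, and $\tilde O$ hides a fixed power of $k$. All estimates are uniform in $t_0$, $P$, the step sizes and the iteration number. We shall use

$$\delta^{7/4}=o(\omega),\qquad k\omega=o(\rho),\qquad \rho^2=o(\omega),\qquad\omega\delta=o(\rho^2).$$

**The problem.** It suffices to give a system $\hat s=M\hat x+\hat c$ with $M^T=-M$. Indeed, take $A=[-M\ \ \mathrm{Id}]$, $b=\hat c$ and $c=(\hat c,0)$. A positive solution of the system gives the strictly feasible point $x=(\hat x,\hat s)$, $y=-\hat x$, $s=(\hat s,\hat x)$. By uniqueness, both directions preserve this form. They are found from $\Delta\hat s=M\Delta\hat x$ and the last equation of (1.1) for each pair $(\hat x_i,\hat s_i)$.

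Our system is the direct sum of $J$ blocks and $P$ trivial pairs. A trivial pair has the equation $\hat s_i=G$ and starts at $\hat x_i=1$. Block $\kappa\in\{1,\dots,J\}$ has the pairs $(x_j,s_j)$, $1\le j\le k$, and $(\xi_l,\zeta_l)$, $0\le l\le3$. Thus $n=2J(k+4)+2P$. We suppress the block index, and from now on $x_j,s_j$ and $w_j=x_js_j$ refer to a block. Its equations are

$$\begin{aligned}
s_j&=\sum_{i<j}x_i-\sum_{i>j}x_i+F+d_jZ, &&1\le j\le k,\\
\zeta_l&=1+\theta_l(\xi_0-1)+\gamma_lI, &&1\le l\le3,\\
\zeta_0&=G-\sum_{l}\theta_l\xi_l+\sum_j\Big(\frac{40}3-\frac{\delta d_j}2\Big)x_j.
\end{aligned}\tag{3.3}$$

Here sums over $l$ run from 1 to 3, $d_j=2^{-j}+(\kappa\rho-\ell)/\delta$, and

$$I=\sum_jx_j,\qquad Z=\frac\delta2(1+\xi_0),\qquad F=\frac{40}3(1-\xi_0)-\sum_l\gamma_l(\xi_l-g_l).$$

The remaining constants are in Table 1. Comparing coefficients shows that the matrix of (3.3) is skew-symmetric.

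TABLE 1. The constants of a block

| $l$ | $\theta_l$ | $\gamma_l$ | $g_l$ | $\gamma_lg_l$ | $\gamma_l^2g_l$ |
|---|---|---|---|---|---|
| 1 | $1/4$ | $-1/48$ | $1152$ | $-24$ | $1/2$ |
| 2 | $3/4$ | $3/112$ | $6272/9$ | $56/3$ | $1/2$ |
| 3 | $-t_0$ | $0$ | $1$ | $0$ | $0$ |

These values satisfy

$$\begin{gathered}
\sum_l\gamma_l^2g_l=1,\qquad\sum_l\gamma_l^2g_l(2\theta_l-1)=0,\qquad\sum_l\gamma_lg_l(1-\theta_l)=-\frac{40}3,\\
\sum_l\gamma_lg_l(1-\theta_l^2)=-\frac{43}3,\qquad\sum_l\gamma_lg_l(1-\theta_l)(\theta_l^2+\theta_l-1)=\frac{83}6.
\end{gathered}\tag{3.4}$$

With $p_j=s_j+x_j$, $q_j=s_j-x_j$ and $Y=F-I$, the first line of (3.3) becomes

$$q_1=Y+d_1Z,\qquad q_{j+1}=p_j-2^{-j-1}Z.\tag{3.5}$$

We start each block at $x_j=C\omega$, $\xi_0=1$ and $\xi_l=g_l/\zeta_l$ for $l=1,2,3$. Then $s_j=\delta d_j+O(k\omega)\in[\rho/2,\delta]$, so the starting point is strictly feasible.

**The invariants.** Fix any run of Algorithm 1. We parametrize the polygonal path through its iterates by the accumulated step size $\lambda$, so that its derivative on each segment is the corrected direction. We shall prove that the following bounds hold in every block at the first $N$ iterates, for $1\le j\le k$ and $1\le l\le 3$:

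$$|\xi_0-1+\lambda|\le\delta^{7/4},\qquad\big|\xi_l\zeta_l-g_l\big(1-(1+\theta_l-\theta_l^2)\lambda\big)\big|\le\delta^{7/4},\qquad x_j\le4\delta,\tag{3.6}$$

$$w_j\le(\rho/100)^2+4K\omega\lambda,\tag{3.7}$$

$$p_j\ge C\omega.\tag{3.8}$$

They hold at the start. If $\lambda\le\delta$, then (3.6) gives $I=\tilde O(\delta)$, $Z=\delta+O(\delta^2)$ and $\zeta_0=G+O(1)$. Using (3.4), it also gives, with errors $O(\delta^{7/4})$,

$$\zeta_l\approx1-\theta_l\lambda+\gamma_lI,\qquad\xi_l\approx g_l\big(1-(1-\theta_l^2)\lambda-\gamma_lI\big),\qquad Y\approx-\lambda.\tag{3.9}$$

We compare (3.5) with the piecewise linear functions

$$\bar q_1(\lambda)=\delta d_1-\lambda,\qquad\bar q_{j+1}(\lambda)=|\bar q_j(\lambda)|-2^{-j-1}\delta.$$

By induction, $|\bar q_j(\lambda)|$ is the distance from $\lambda$ to the set of *corners*

$$\mathcal C_j=\{\kappa\rho-\ell+i2^{-j}\delta:\ i\text{ odd},\ 0<i<2^j\}.$$

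Every multiple of $\rho$ in $(0,\delta]$ belongs to the set $\mathcal C_k$ of some block. In a given block, let $j^*$ be an index minimizing $|\bar q_j(\lambda)|$. Distinct corners of a block are at least $\ell$ apart. Hence, at distance less than $\ell/2$ from a point of $\mathcal C_j$, we have $j^*=j$, and $\bar q_j$ is affine there with slope $\pm1$.

**Lemma 3.1.** *At a strictly feasible point satisfying (3.6) and (3.7) with $\lambda\le\delta$, we have*

$$|q_j-\bar q_j|\le\rho/10,\qquad\big|p_j-|\bar q_j|\big|\le\rho/5\qquad(1\le j\le k).$$

*For $j\ne j^*$, the numbers $q_j$ and $\bar q_j$ have the same sign, and $p_j\ge\ell/4$. Moreover, $\prod_{j\ne j^*}|q_j|/p_j\ge1/2$.*

*Proof.* For $i<j$, the sets $\mathcal C_i$ and $\mathcal C_j$ are at distance at least $2^{-j}\delta$, so $|\bar q_i|+|\bar q_j|\ge2^{-j}\delta$. Among any $a\ge2$ indices, two are at most $k-a+2$. Hence the $a$-th smallest of the numbers $|\bar q_j|$ is at least $2^{a-3}\ell$. In particular,

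$$|\bar q_j|\ge\ell/2\quad(j\ne j^*),\qquad\sum_{j\ne j^*}\frac1{|\bar q_j|}\le\frac4\ell.$$

Let $E_j=|q_j-\bar q_j|$ and $m_j=\min\{x_j,s_j\}$. Then $p_j=|q_j|+2m_j$, and (3.7) gives $m_j\le\sqrt{w_j}\le\rho/90$. By (3.5) and (3.9),

$$E_1=O(\delta^{7/4}),\qquad E_{j+1}\le E_j+2m_j+O(\delta^2).$$

If $j\ne j^*$ and $E_j\le\rho/10$, then $q_j$ has the sign of $\bar q_j$ and $|q_j|\ge|\bar q_j|/2\ge\ell/4$. It follows that $m_j\le2w_j/|\bar q_j|$. The sum of $m_j$ over all such indices is at most $8(\rho/90)^2/\ell\le\rho/1000$. Induction on $j$ now gives

$$E_j\le\rho/45+\rho/500+o(\rho)\le\rho/10,$$

and the bound on $p_j$ follows. Finally,

$$\sum_{j\ne j^*}\Big(1-\frac{|q_j|}{p_j}\Big)=\sum_{j\ne j^*}\frac{2m_j}{p_j}\le\frac{8\rho}{1000\,\ell}\le\frac12,$$

which proves the last claim. □

For a solution of the Newton system, denote the right-hand sides of the pairs $(x_j,s_j)$ and $(\xi_l,\zeta_l)$ by $r_j$ and $\tilde r_l$. The equations of a block give

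$$\Delta x_j=\frac{r_j-x_j\Delta q_j}{p_j},\qquad\Delta s_j=\frac{r_j+s_j\Delta q_j}{p_j},\tag{3.10}$$

$$\Delta q_1=\Delta Y+d_1\Delta Z,\qquad\Delta q_{j+1}=\frac{q_j\Delta q_j+2r_j}{p_j}-2^{-j-1}\Delta Z,\tag{3.11}$$

$$\Delta\xi_0=\frac{\tilde r_0-\xi_0\Delta\zeta_0}{\zeta_0},\qquad\Delta\xi_l=\frac{\tilde r_l-\xi_l(\theta_l\Delta\xi_0+\gamma_l\Delta I)}{\zeta_l},\tag{3.12}$$

$$\Delta Y=-\frac{40}3\Delta\xi_0-\sum_l\frac{\gamma_l}{\zeta_l}(\tilde r_l-\theta_l\xi_l\Delta\xi_0)+(R-1)\Delta I,\tag{3.13}$$

where $R=\sum_l\gamma_l^2\xi_l/\zeta_l$. Under (3.6) with $\lambda\le\delta$, we have $R=1+\tilde O(\delta)$ by (3.4). Under the same assumption,

$$\text{if }\tilde r_0/\zeta_0,\ \tilde r_1,\tilde r_2,\tilde r_3\text{ and all }r_j/p_j\text{ are }O(1),\text{ then the direction is }\tilde O(1)\text{ on the block.}\tag{3.14}$$

To see this, let $\Gamma$ be the maximum norm of $(\Delta x,\Delta\xi)$ on the block. By (3.3), (3.12) and (3.13), the numbers $\Delta\xi_0$, $\Delta Z$ and $\Delta Y$ are $\tilde O(1+\delta\Gamma)$. Since $|q_j|\le p_j$, the same bound follows successively for $\Delta q_j$, $\Delta x_j$, $\Delta I$ and $\Delta\xi_l$. Hence $\Gamma=\tilde O(1+\delta\Gamma)$, which gives $\Gamma=\tilde O(1)$ and proves (3.14).

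The next lemma shows that the corners do not shorten the predictor step.

**Lemma 3.2.** *At an iterate with $\lambda\le\delta$ at which all blocks satisfy (3.6)–(3.8), we have $1-\alpha_{\rm a}=(1+o(1))t_0$. The right-hand side (1.3) satisfies*

$$\frac\omega{3K}\le r_j\le3K\omega,\qquad\tilde r_l=-g_l(1+\theta_l-\theta_l^2)+\tilde O(\delta)\quad(l\ge1),\qquad\frac{\tilde r_0}{\zeta_0}=-1+O(\delta).$$

*Proof.* Statement (3.14) applies to the predictor, since $w_j/p_j\le x_j\le4\delta$. Hence

$$\Delta^{\rm a}\xi_0=-\xi_0+\tilde O(1/G),\qquad \Delta^{\rm a}Z+Z/2=O(\delta^2).$$

By (3.9), with an error $O(\delta^{7/4})$,

$$\xi_l\Big(1-\frac{\theta_l\xi_0}{\zeta_l}\Big)\approx g_l\big[1-\theta_l+(1-\theta_l)(\theta_l^2+\theta_l-1)\lambda+(2\theta_l-1)\gamma_lI\big].$$

Inserting this in (3.13) and using (3.4), we obtain

$$\begin{aligned}\Delta^{\rm a}Y&=\frac{40}3(1-\lambda)-\frac{40}3+\frac{83}6\lambda+(R-1)\Delta^{\rm a}I+O(\delta^{7/4})\\&=\frac\lambda2+(R-1)\Delta^{\rm a}I+O(\delta^{7/4}).\end{aligned}$$

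This first shows that $\Delta^{\rm a}Y=\tilde O(\delta)$. Then (3.10) and (3.11) give $\Delta^{\rm a}I=\tilde O(\delta)$. Substituting back, we find $\Delta^{\rm a}Y+Y/2=O(\delta^{7/4})$.

Put $z_j=\Delta^{\rm a}q_j+q_j/2$. Since $4w_j=p_j^2-q_j^2$, the recursion (3.11) becomes

$$z_1=O(\delta^{7/4}),\qquad z_{j+1}=(q_j/p_j)z_j+O(\delta^2).$$

Thus $z_j=O(\delta^{7/4})$, which is $o(p_j)$ by (3.8). From (3.10),

$$\frac{\Delta^{\rm a}x_j}{x_j}=-\frac12-\frac{z_j}{p_j}=-\frac12+o(1),\qquad\frac{\Delta^{\rm a}s_j}{s_j}=-\frac12+o(1).$$

So the chain does not restrict $\alpha_{\rm a}$. Neither do the trivial pairs, nor the pairs $l=1,2$, for which $\Delta^{\rm a}\zeta_l/\zeta_l=-\theta_l+\tilde O(\delta)$. For the other two pairs,

$$\frac{\Delta^{\rm a}\xi_0}{\xi_0}=-1+o(t_0),\qquad\frac{\Delta^{\rm a}\xi_3}{\xi_3}=-1-\frac{\Delta^{\rm a}\zeta_3}{\zeta_3}=-1-(1+o(1))t_0.$$

This proves the claim on $\alpha_{\rm a}$.

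By (2.1), $\varphi(t_0)/K\le\sigma\le K\varphi(t_0)$. By (1.4), $\mu_g$ lies between $(1-\delta)\mu_g^0$ and $\mu_g^0$. Hence (3.2) gives

$$(1-o(1))\,\omega/K\le\mu\le(2+o(1))K\omega.$$

For the chain, $r_j=\mu+O(w_j)=\mu+o(\omega)$. Finally, $\Delta^{\rm a}\xi_l\Delta^{\rm a}\zeta_l=g_l\theta_l(1-\theta_l)+\tilde O(\delta)$ for $l\ge1$, and $\Delta^{\rm a}\xi_0\Delta^{\rm a}\zeta_0=\tilde O(1)$. These give the remaining estimates. □

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, the corrected direction is $\tilde O(1)$ on each block, and*

$$\Delta\xi_0=-1+O(\delta),\qquad|\Delta q_j|\le2,\qquad|\Delta x_j|\le3.$$

*If $\lambda$ is at distance less than $\ell/2$ from $\mathcal C_j$, then $\Delta q_j$ has the sign of the slope of $\bar q_j$.*

*Proof.* Lemma 3.2 and (3.8) give $0<r_j/p_j\le3K/C$, so (3.14) applies. Then (3.12) gives the estimate of $\Delta\xi_0$, and (3.13) and (3.4) give

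$$\Delta Y=\frac{40}3+\sum_l\gamma_lg_l(1-\theta_l^2)+\tilde O(\delta)=-1+\tilde O(\delta).$$

Hence $\Delta q_1=-1+o(1)$. For $i\ne j^*$, Lemma 3.1 gives $r_i/p_i=o(1/k)$, and so

$$\Delta q_{i+1}=(q_i/p_i)\Delta q_i+o(1/k).$$

For $i=j^*$ there is one more term, of size at most $6K/C$. Therefore $|\Delta q_j|\le2$, and $|\Delta x_j|\le3$ by (3.10).

In the last claim $j=j^*$, and thus $\Delta q_j=-\prod_{i<j}(q_i/p_i)+o(1)$. The slope of $\bar q_j$ is $-\prod_{i<j}\operatorname{sign}\bar q_i$. The claim now follows from Lemma 3.1. □

We can now treat an arbitrary step.

**Lemma 3.4.** *Suppose that the current iterate and all earlier ones satisfy (3.6)–(3.8), that all earlier step sizes are less than $3\rho$, and that $\lambda+3\rho\le\delta$. Then every admissible step size $\alpha$ is less than $3\rho$, and the next iterate satisfies (3.6)–(3.8).*

*Proof.* We first show that (3.6) and (3.7) hold at $\lambda+a$ for every $0\le a\le\min\{\alpha,3\rho\}$. By Lemmas 3.2 and 3.3, on the whole path up to this point the derivatives of $\xi_0$ and $\xi_l\zeta_l$ are $-1+O(\delta)$ and $-g_l(1+\theta_l-\theta_l^2)+\tilde O(\delta)$. The derivative of $x_j$ is at most 3. Integration from the starting point gives (3.6), with errors $\tilde O(\delta^2)$ in its first two bounds.

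For (3.7), we use $w_j(\lambda+a)=w_j+ar_j+a^2\Delta x_j\Delta s_j$. The last product has two upper bounds:

$$\Delta x_j\Delta s_j\le\frac{r_j^2}{4w_j},\qquad\Delta x_j\Delta s_j=\frac{r_j^2+r_jq_j\Delta q_j-w_j(\Delta q_j)^2}{p_j^2}\le\frac{3r_j}{p_j}\le\frac{9K}C.$$

If $w_j\ge(\rho/200)^2$, the first bound gives $a^2\Delta x_j\Delta s_j\le a\,O(\omega^2/\rho)\le aK\omega$. So $w_j$ grows by at most $4K\omega a$. If $w_j<(\rho/200)^2$, the second bound gives

$$w_j(\lambda+a)\le(\rho/200)^2+3K\omega a+81K\rho^2/C\le(\rho/100)^2+3K\omega a.$$

In both cases (3.7) holds.

Next suppose that $\alpha\ge3\rho$. Choose a multiple $\lambda^*$ of $\rho$ in $[\lambda+\rho,\lambda+2\rho]$, and a block in which $\lambda^*\in\mathcal C_k$. By Lemma 3.1,

$$p_k(\lambda^*\pm\rho)\ge4\rho/5,\qquad p_k(\lambda^*)\le\rho/5.$$

This is impossible, since $p_k$ is affine along the step. Hence $\alpha<3\rho$.

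It remains to prove (3.8) at $\lambda+\alpha$. If $|\bar q_j(\lambda+\alpha)|\ge\rho$, it follows from Lemma 3.1. Otherwise $|\lambda+\alpha-\lambda^*|<\rho$ for some $\lambda^*\in\mathcal C_j$. Assume that $\bar q_j$ has slope $+1$ at $\lambda^*$. In the other case the same argument applies to $x_j$ instead of $s_j$. By Lemmas 3.2 and 3.3 and (3.10), every step so far that starts at distance less than $\ell/2$ from $\lambda^*$ has

$$\Delta s_j\ge\frac{r_j}{p_j}\ge\frac{\omega}{3Kp_j}>0.$$

If $\lambda^*<\ell/2$, this covers all the steps, so $s_j$ exceeds its initial value, which is at least $C\omega$.

If $\lambda^*\ge\ell/2$, it covers the path from $\lambda^*-\ell/4$ to $\lambda+\alpha$, because $3\rho<\ell/4$. For $\rho\le z\le\ell/4$, the step containing $\lambda^*-z$ starts within $z+3\rho$ of $\lambda^*$. At its start, $p_j\le z+4\rho$ by Lemma 3.1. Consequently,

$$s_j(\lambda+\alpha)\ge\frac\omega{3K}\int_\rho^{\ell/4}\frac{dz}{z+4\rho}\ge\frac\omega{3K}\log\frac J{40}\ge C\omega.$$

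As $p_j\ge s_j$, the proof is complete. □

**Theorem 3.5.** *Let $\varphi$ be regular, let $k$ be sufficiently large, and let $t_0$ satisfy (3.1). For the problem and starting point above, and for every choice of step sizes, the first $2^k$ iterates of Algorithm 1 satisfy*

$$x^Ts\ge(1-2^{-8k})(x^0)^Ts^0.$$

*For each fixed $\tau>1$ and all large $k$, one can choose $P=O(k\log(1/t_0))$ so that, in addition, $\mu_g^0\le\tau\mu_h^0$.*

*Proof.* We have $3\rho N=6\delta/J\le\delta$, so Lemma 3.4 applies inductively to the first $N$ steps. Their total size is at most $\delta$, and (1.4) gives the first claim.

At the start, all complementarity products lie between $N^{-22}$ and $(1+o(1))G$, and those of the trivial pairs equal $G$. Hence, for $P>0$,

$$\log\frac{\mu_g^0}{\mu_h^0}\le o(1)+\frac{J(k+4)}P\log(GN^{22}).$$

By (2.1), $\varphi(t_0)\ge\varphi(1)K^{-\lceil\log_2(1/t_0)\rceil}$. With (3.1) and (3.2), this gives $\log(GN^{22})=O(\log(1/t_0))$, and the second claim follows. □

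**Corollary 3.6.** *Let $\varphi(t)=t^\nu$ with fixed $\nu>1$, for example Mehrotra's rule $\nu=3$. For infinitely many $n$, there are a problem with $n$ variables and a strictly feasible starting point, both given by rational numbers of $O(n)$ bits each, such that Algorithm 1 needs $2^{\Omega(n)}$ iterations to halve the duality gap, for every choice of step sizes. If the starting point must also satisfy $\mu_g^0\le\tau\mu_h^0$ for a fixed $\tau>1$, the same holds with $2^{\Omega(\sqrt n)}$ iterations.*

*Proof.* The number $t_0=2^{-\lceil16k/\min\{1,\nu-1\}\rceil}$ satisfies (3.1), and every number in the construction then has $O(k)$ bits. Apply Theorem 3.5 with $P=0$ and with $P=O(k^2)$, respectively. □

The condition $\mu_g\le\tau\mu_h$ is the one used in [6] to ensure that the barrier parameter of that paper is well defined. Combining the two sections gives our characterization.

**Theorem 3.7.** *Let $\varphi$ be a regular rule and let $\tau>1$. The following are equivalent.*

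(a) *Condition (2.2) holds for some $\beta\ge0$ and some $K$.*

(b) *There is a polynomial $\pi$ such that, for every problem, every $\epsilon$ and every strictly feasible start, some choice of step sizes makes Algorithm 1 stop within $\pi(n,L,\log(\mu_g^0/\mu_h^0))$ iterations.*

(c) *There is a polynomial $\pi$ such that, for every problem and every strictly feasible start with $\mu_g^0\le\tau\mu_h^0$, some choice of step sizes halves the duality gap within $\pi(n)$ iterations.*

*Proof.* Theorem 2.5 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails, and fix $\beta>0$. Since $\varphi$ is positive and nondecreasing on $(0,1]$, there are arbitrarily small $t_0$ with $\varphi(t_0)\le t_0T^{-\beta}$, where $T=1+\log(1/t_0)$. Let $k$ be the largest integer with $2^{16k}\le T^\beta$. For small $t_0$, condition (3.1) holds and $k$ is large. Theorem 3.5 gives a problem with $n=O(kT)=O(T^2)$ and $\mu_g^0\le\tau\mu_h^0$ on which halving the gap takes at least

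$$2^k\ge T^{\beta/16}/2=\Omega(n^{\beta/32})$$

iterations. Since $\beta$ is arbitrary, (c) fails. □

**Remark 3.8.** Theorem 3.5 and Corollary 3.6 remain valid if $h$ in (1.3) is multiplied by $\alpha_{\rm a}$, as proposed in [6, 7], or by $\alpha_{\rm a}^2$. These factors are $1-O(t_0)$ in our example, so Lemma 3.2 is unchanged. Both results also cover separate primal and dual ratio tests with the same fraction, because the symmetry of the example makes the two step sizes equal.

## 4. Concluding remarks

For the feasible version of Mehrotra's algorithm with a common step size, we have determined which regular updates of the barrier parameter allow polynomial complexity from every strictly feasible point. Among the rules $\mu=(1-\alpha_{\rm a})^\nu\mu_g$, they are exactly those with $0<\nu\le1$. The second order term can be of size $(1-\alpha_{\rm a})\mu_g$, and the barrier parameter must keep up with it. In this setting no line search can repair the cubic rule, so the search direction has to be modified, as it is in [6, 7, 8, 9].

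The lower bound is a worst-case statement, and its constants are very large. Its starting points can have $\mu_g/\mu_h$ arbitrarily close to one, but they do not satisfy $x_is_i\ge\gamma\mu_g$ with a constant $\gamma$. We do not know whether some choice of step sizes makes the cubic rule polynomial from starting points that do.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* **2** (2018) 140–178.

[2] C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, *Applied Numerical Mathematics* **59** (2009) 1110–1119.

[3] M. Kojima, S. Mizuno and A. Yoshise, An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems, *Mathematical Programming* **50** (1991) 331–342.

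[4] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM Journal on Optimization* **2** (1992) 575–601.

[5] K. G. Murty, Computational complexity of complementary pivot methods, *Mathematical Programming Study* **7** (1978) 61–73.

[6] M. Salahi, New barrier parameter updating technique in Mehrotra-type algorithm, *Bulletin of the Iranian Mathematical Society* **36**(2) (2010) 99–108.

[7] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM Journal on Optimization* **18** (2007) 1377–1397.

[8] M. Salahi and T. Terlaky, Postponing the choice of the barrier parameter in Mehrotra-type predictor-corrector algorithms, *European Journal of Operational Research* **182** (2007) 502–513.

[9] M. Salahi and T. Terlaky, Mehrotra-type predictor-corrector algorithm revisited, *Optimization Methods and Software* **23** (2008) 259–273.

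[10] M. J. Todd and Y. Ye, A centered projective algorithm for linear programming, *Mathematics of Operations Research* **15** (1990) 508–529.
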